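\documentclass[conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\I}{\operatorname{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\opt}{{\operatorname{OPT}}}
\newcommand{\alg}{{\operatorname{ALG}}}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Correlation clustering with relative distance comparisons: a short proof by an exact reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convenient way to collect similarity data from people is to show them three items and ask for the odd one out. Ukkonen (2017) studied the problem of finding a clustering that violates as few such answers as possible. He proved that it can be approximated within a factor of $2\alpha+\beta$, where $\alpha$ and $\beta$ are approximation factors for correlation clustering and vertex cover. The proof first removes conflicting answers, and then bounds the loss from splitting the others into pairwise constraints.

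We give a simpler proof that needs neither step. If every answer is replaced by a star with three edges, the problem becomes an instance of correlation clustering with exactly the same optimum. A lemma of a few lines then yields the factor $\alpha$. We also obtain the factor $3\alpha/2$ without adding any vertices, and recover the bound $2\alpha+\beta$ for the original algorithm as a corollary.
\end{abstract}

\section{Introduction}
To cluster a collection of items we need some information about which of them are alike. When this information comes from human workers, it is often given as {\em triplets}: a worker sees three items and marks one as the outlier. A clustering satisfies the triplet if the other two items share a cluster and the outlier lies elsewhere. Triplets can contradict each other, so we look for a clustering that leaves few of them unsatisfied.

This problem was introduced by Ukkonen \cite{Ukkonen17} as a variant of \textsc{Correlation-Clustering} \cite{BansalBC04}. His main theorem combines an $\alpha$-approximation for \textsc{Correlation-Clustering} and a $\beta$-approximation for vertex cover into a $(2\alpha+\beta)$-approximation for triplets. For a set $U$ of items this gives a factor of $O(\log|U|)$.

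The proof in \cite{Ukkonen17} represents a triplet by a {\em triangle} of signed edges, which causes two difficulties: a) two triangles may give opposite signs to the same edge, and b) one unsatisfied triplet may be charged twice. A constraint graph, a vertex cover and three lemmas deal with a), and a fourth lemma deals with b).

Our point is that {\em both difficulties disappear if the triangle is replaced by a star}. Each triplet gets a new vertex that is attracted to the two similar items and repelled by the outlier. Different stars share no edges, which removes a). The new vertex can always be placed so that at most one of its edges is violated, which removes b).

Stars are a familiar device in reductions. Veldt et al.\ \cite{VeldtWG20} use stars of positive edges to reduce a hypergraph clustering problem to \textsc{Correlation-Clustering}. The closest construction is that of Osipov and Wahlstr\"om \cite{OsipovW23}, whose {\em split constraints} include our triplets. They use a star of the same shape as ours to reduce to \textsc{Vertex-Multicut}, where a violated constraint is paid for by deleting the centre. With an approximation algorithm for that problem this is another route to a logarithmic factor, but it does not by itself give a bound in terms of $\alpha$. What we add is that for a triplet {\em a single edge can pay in place of the centre}. This fails for general split constraints, e.g.\ for one that asks three items to be together.

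\textbf{The paper contains two results:}
\begin{enumerate}
\item We reduce the triplet problem to \textsc{Correlation-Clustering} without any loss (Section~\ref{sect:map}). This proves the approximation theorem with $\alpha$ in place of $2\alpha+\beta$, and hence the $O(\log|U|)$ bound (Section~\ref{sect:approx}).
\item Since the stars enlarge the graph, and $\alpha$ may grow with its size, we also prove the factor $3\alpha/2$ using a graph on $U$ alone, again with no vertex cover. The same argument gives Theorem~2 of \cite{Ukkonen17} exactly as it is stated there (Section~\ref{sect:small}).
\end{enumerate}
No lemma of \cite{Ukkonen17} is assumed. The only outside result we use is the known value $\alpha=O(\log n)$, which enters in Corollary~\ref{cor:log} just as it does in \cite{Ukkonen17}.

\section{Problem definitions and analysis}
A {\em clustering} of a finite set is a function $f$ that gives each element an integer label. Elements with equal labels form a cluster. We write $\I\{\cdot\}$ for the indicator of a condition.

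\subsection{Background about correlation clustering}
Consider a graph whose edges carry a sign, $+$ or $-$, and a positive weight. A clustering $f$ of the vertices {\em violates} a $+$ edge $\{u,v\}$ if $f(u)\neq f(v)$, and it violates a $-$ edge $\{u,v\}$ if $f(u)=f(v)$.

\begin{problem}[\textsc{Correlation-Clustering}]
\label{prob:cc}
For such a graph $G$, minimise over all clusterings $f$ the total weight $c(f,G)$ of the violated edges.
\end{problem}

For $\alpha\geq1$, we call $f$ {\em $\alpha$-approximate for $G$} if $c(f,G)\leq\alpha\,c(f',G)$ for every clustering $f'$.

\subsection{Correlation clustering with triplets}
A {\em triplet} $(a,b,c)$ consists of three distinct items of $U$, the last of which is the {\em outlier}. It is {\em satisfied} by $f$ when $f(a)=f(b)\neq f(c)$.

\begin{problem}[\cite{Ukkonen17}]
\label{prob:rcc}
For a set $\T$ of triplets, minimise over all clusterings $f$ of $U$ the number $s(f,\T)$ of unsatisfied triplets.
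\end{problem}

Throughout, $f^\opt$ is a clustering that attains this minimum. Neither problem restricts the number of clusters.

\subsection{Mapping Problem~\ref{prob:rcc} to Problem~\ref{prob:cc}}
\label{sect:map}
\begin{definition}
\label{def:star}
The graph $H_\T$ has the items of $U$ as vertices, together with a new vertex $x_t$ for every $t=(a,b,c)\in\T$. The {\em star} of $t$ consists of the $+$ edges $\{x_t,a\}$ and $\{x_t,b\}$, and the $-$ edge $\{x_t,c\}$. These edges have weight one, and there are no others.
\end{definition}

No pair of vertices occurs in two stars, so $H_\T$ is an instance of Problem~\ref{prob:cc} however much the triplets contradict each other.

\begin{lemma}
\label{lemma:star}
Let $f$ be a clustering of $U$. Every extension $g$ of $f$ to the vertices of $H_\T$ satisfies
\[
s(f,\T)\leq c(g,H_\T),
\]
and some extension attains equality.
\end{lemma}
\begin{proof}
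Both sides are sums over triplets, and the centres $x_t$ can be placed independently, so consider a single $t=(a,b,c)$. If $g$ violates no edge of its star, then $g(a)=g(b)=g(x_t)\neq g(c)$, and $t$ is satisfied. This proves the inequality.

For equality, suppose first that $f(a)=f(b)$, and put $x_t$ in this cluster. Only the $-$ edge can be violated, and this happens exactly when $t$ is unsatisfied. If $f(a)\neq f(b)$, then $t$ is unsatisfied, and at least one of $a$ and $b$ lies outside the cluster of $c$. Put $x_t$ with that item. The only violated edge is the $+$ edge to the other one.
\end{proof}

\section{An approximation algorithm}
\label{sect:approx}
As in \cite{Ukkonen17}, a solver for Problem~\ref{prob:cc} is treated as a black box.

\begin{assumption}
\label{asm:cc}
A polynomial time algorithm for Problem~\ref{prob:cc} is available that returns an $\alpha$-approximate clustering. The factor $\alpha$ may depend on the input.
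\end{assumption}

Algorithm~\ref{alg:star} calls this solver once and drops the new vertices from its answer.

\begin{algorithm}[t]
\caption{Clustering triplets by stars}
\label{alg:star}
\begin{algorithmic}[1]
\STATE Build $H_\T$ from the input $\T$ (Definition~\ref{def:star}).
\STATE Run the solver of Assumption~\ref{asm:cc} on $H_\T$ to get $g^\alg$.
\STATE Output the restriction $f^\alg$ of $g^\alg$ to $U$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every set $\T$ of triplets, the output of Algorithm~\ref{alg:star} satisfies
\[
s(f^\alg,\T)\leq\alpha\;s(f^\opt,\T),
\]
where $\alpha$ is the factor of the solver on $H_\T$.
\end{theorem}
\begin{proof}
Let $g$ extend $f^\opt$ with equality in Lemma~\ref{lemma:star}. Then
\begin{align*}
s(f^\alg,\T)&\leq c(g^\alg,H_\T)\\
&\leq\alpha\,c(g,H_\T)=\alpha\,s(f^\opt,\T).\qedhere
\end{align*}
\end{proof}

Demaine et al.\ \cite{DemaineEFI06} and Charikar et al.\ \cite{CharikarGW05} proved that Assumption~\ref{asm:cc} holds with $\alpha=O(\log n)$ for all instances with $n$ vertices. As $H_\T$ has $|U|+|\T|\leq|U|^3$ vertices, we get:

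\begin{corollary}
\label{cor:log}
With this solver, Algorithm~\ref{alg:star} approximates Problem~\ref{prob:rcc} within $O(\log|U|)$ in polynomial time.
\end{corollary}

\section{An algorithm without new vertices}
\label{sect:small}
The proof of the approximation result is now complete. Its statement differs from that of \cite{Ukkonen17} in two respects: the solver is run on more than $|U|$ vertices, and the algorithm is a different one. This section removes both differences.

\subsection{Cancelling opposite weights}
On the vertex set $U$ we return to triangles, but conflicting triplets still need not be discarded. It is enough to let opposite weights cancel. This normalisation is standard (see e.g.\ \cite[Section~2.2]{CaoX26}), and signed sums of comparisons are also used in \cite{PerrotEG20} to recover planted clusters.

\begin{definition}
\label{def:net}
Fix $\lambda\in[\frac12,1]$. Among the triplets of $\T$ that contain the pair $e=\{u,v\}$, let $w^+_e$ be the number whose outlier is not in $e$, and let $w^-_e$ be $\lambda$ times the number whose outlier is in $e$. The graph $G^\lambda_\T$ on $U$ has the edge $e$ whenever $w^+_e\neq w^-_e$. Its sign is that of $w^+_e-w^-_e$, and its weight is $|w^+_e-w^-_e|$.
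\end{definition}

\begin{theorem}
\label{thm:small}
For every set $\T$ of triplets, if $f$ is $\alpha$-approximate for $G^\lambda_\T$, then
\[
s(f,\T)\leq(1+\lambda)\,\alpha\;s(f^\opt,\T).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:small}.
\end{proof}

With $\lambda=\frac12$, one call to the solver on $|U|$ vertices gives the factor $3\alpha/2$, which is smaller than $2\alpha+\beta$.

\subsection{The original algorithm}
Two triplets {\em conflict} if one needs some pair of items to be together and the other needs the same pair to be apart. Let $C_\T$ be the graph on $\T$ whose edges are the conflicts. The algorithm of \cite{Ukkonen17} deletes a vertex cover $D$ of $C_\T$ and runs the solver on the triangles of $\T'=\T\setminus D$, each pair being weighted by the number of triplets that contain it. As $\T'$ has no conflicts, nothing cancels, and this graph is $G^1_{\T'}$. (Items that occur in no triplet of $\T'$ are isolated and may get any label.) Theorem~2 of \cite{Ukkonen17} is therefore the following statement.

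\begin{corollary}
\label{cor:orig}
Let $D$ be a vertex cover of $C_\T$ of at most $\beta$ times the minimum size, let $\T'=\T\setminus D$, and let $f$ be $\alpha$-approximate for $G^1_{\T'}$. Then
\[
s(f,\T)\leq(2\alpha+\beta)\;s(f^\opt,\T).
\]
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:orig}.
\end{proof}

Two estimates in the appendix come from \cite{Ukkonen17} and are proved again there: the cost of a triangle when $\lambda=1$, and the lower bound given by a minimum vertex cover. Theorem~\ref{thm:main} uses neither.

The losses in these estimates are real, which is why we changed the reduction. Consider the triplets
\[
(1,2,3),\ (1,3,2),\ (3,4,2),\ (1,4,5),\ (2,5,3).
\]
Only the first two conflict, and the clusters $\{1,3,4\}$, $\{2,5\}$ satisfy all but the first, so the optimum is $1$. Delete the minimum cover $D=\{(1,3,2)\}$. In $G^1_{\T'}$ the edge-disjoint triangles $\{1,3,4\}$ and $\{1,2,5\}$ each have two $+$ edges and one $-$ edge, so every clustering costs at least $2$. The clusters $\{1,2\}$, $\{3,4\}$, $\{5\}$ cost exactly $2$, yet they leave three of the five triplets unsatisfied. Thus the original algorithm can lose a factor of $3$ even with exact subroutines, whereas Algorithm~\ref{alg:star} with an exact solver is always optimal.

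\section{Conclusion and Future Work}
One new vertex per triplet turns Problem~\ref{prob:rcc} into unweighted \textsc{Correlation-Clustering} on a general graph, and the approximation theorem follows with no analysis of conflicts. Without new vertices we lose a factor of $3/2$, and it would be interesting to know whether some other reduction avoids this. Our results concern worst-case guarantees only. The vertex cover step improved the recovery of ground truth clusters in the experiments of \cite{Ukkonen17}, and we have not tested whether cancelling weights has a similar effect.

\appendix
\subsection{Proof of Theorem~\ref{thm:small}}
\label{app:small}
\begin{proof}
For a clustering $h$ of $U$, charge each $(a,b,c)\in\T$ the amount
\[
\I\{h(a)\neq h(b)\}+\lambda\I\{h(a)=h(c)\}+\lambda\I\{h(b)=h(c)\}.
\]
A satisfied triplet pays $0$. An unsatisfied one pays $1$ if its items are all apart, $2\lambda$ if they are all together, and $1+\lambda$ otherwise. Since $1\leq2\lambda\leq1+\lambda$, the total charge lies between $s(h,\T)$ and $(1+\lambda)\,s(h,\T)$.

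A pair $e$ contributes $w^+_e$ to this total if $h$ separates it, and $w^-_e$ if not. The total therefore equals $c(h,G^\lambda_\T)+K$, where $K=\sum_e\min\{w^+_e,w^-_e\}\geq0$ does not depend on $h$. As $\alpha\geq1$,
\begin{align*}
s(f,\T)&\leq c(f,G^\lambda_\T)+K\\
&\leq\alpha\,\bigl(c(f^\opt,G^\lambda_\T)+K\bigr)\\
&\leq(1+\lambda)\,\alpha\,s(f^\opt,\T).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Corollary~\ref{cor:orig}}
\label{app:orig}
\begin{proof}
No clustering satisfies two conflicting triplets, so the triplets that $f^\opt$ leaves unsatisfied form a vertex cover of $C_\T$. Hence $|D|\leq\beta\,s(f^\opt,\T)$. Deleting triplets cannot increase the optimum, so Theorem~\ref{thm:small}, applied to $\T'$ with $\lambda=1$, gives $s(f,\T')\leq2\alpha\,s(f^\opt,\T)$. The claim follows from $s(f,\T)\leq|D|+s(f,\T')$.
\end{proof}

\end{document}
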